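# Hidden Backdoors to Total Unimodularity: Integer Programs with Few Global Linear Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

An integer linear program (ILP) is tractable if fixing a few known quantities leaves a totally unimodular system. We study the case where these quantities are arbitrary linear forms that are not part of the input. The resulting parameter is the least codimension of a regular subspace in the kernel of the constraint matrix.

We show that for every $k$ one can decide whether this parameter is at most $k$, and find the subspace, in polynomial time of degree independent of $k$. The same holds for the affine TU-dimension. These detection algorithms are non-uniform. They yield a single algorithm that solves every ILP instance $\mathbf I$ in time $f(k)\cdot|\mathbf I|^{O(1)}$, without restrictions on coefficients or domains; we do not show that $f$ is computable. In contrast, finding $k$ columns whose deletion makes the kernel regular is W[1]-hard.

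## 1 Introduction

A backdoor is a small part of an instance whose removal leaves something easy. Using one involves two tasks: it has to be found, and it has to be exploited. Dvořák, Eiben, Ganian, Knop and Ordyniak [8] carried out both for ILP when the easy instances consist of small independent components. Their fracture backdoors are sets of global variables or constraints that can be read off the incidence graph.

The classical easy instances of ILP are those with totally unimodular (TU) matrices. Here the global part of an instance need not be visible at all. Consider
$$x_1+\dots+x_n-2(y_1+\dots+y_n)=b .$$
One must delete $n$ variables to make this matrix TU, but fixing the single form $\sum_i y_i$ leaves a TU system. After row operations, nothing in the sparsity pattern need reveal such a form.

Bader, Hildebrand, Weismantel and Zenklusen [3] formalized this idea as the *affine TU-dimension*. They showed how to exploit $k$ given forms, and that minimizing $k$ is NP-hard. Even one form has exponentially many candidates, so exhaustive search does not help for fixed $k$. We are not aware of an earlier polynomial-time detection algorithm for general matrices, even for $k=1$.

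### 1.1 Our Contribution

We solve the detection problem. A *hidden variable backdoor* of size $k$ is a regular subspace of codimension $k$ in the kernel of the constraint matrix. A *hidden constraint backdoor* is a regular space containing the kernel, and a *mixed* backdoor may deviate in both directions. Table 1 summarizes the results.

| | Variable | Constraint | Mixed |
|---|---|---|---|
| Detection over $\mathbb Q$ | FPT (Th. 14) | FPT (Th. 14) | factor 4 for rank distance to TU (Cor. 15) |
| Detection over $GF(\ell)$, fixed prime $\ell\ge5$ | FPT (Th. 13) | FPT (Th. 13) | FPT (Th. 13) |
| ILP, backdoor not given | FPT (Th. 16) | NP-hard for size 1 | NP-hard for size 1 |

*Table 1. The detection results are non-uniform. Theorem 16 uses one algorithm, whose dependence on the parameter is not shown to be computable. The hardness entries follow from Subset Sum.*

Our variable parameter is at most the number of variables, at most the affine TU-dimension, and at most the number of columns whose deletion makes the matrix TU up to row operations. Theorem 16 therefore covers all three parameters. The last one is W[1]-hard to compute (Theorem 17), so allowing linear forms makes detection easier. Our parameter is incomparable with the fracture number.

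The main work is a stability result. Two highly connected regular spaces of graphic type that differ by a low-rank change have almost the same underlying graph. From one of them we can then compute a bounded list that contains a substitute for the other.

### 1.2 Related Work

The question left open in [8], on 4-block programs, was settled in [12, 13]. Block structure hidden by row operations is studied in [4]. Aprile et al. [1] treat nearly TU programs with bounded subdeterminants. Shi [20] considers deleting columns to make the kernel regular. He gives a fixed-parameter algorithm when the columns are supplied, and another when the matrix represents a graphic matroid. Low-rank perturbations of graph-like matroids are central to the matroid minors project [10].

We use Seymour's decomposition theorem [19], in a star-shaped form similar to that of [2], and iterative compression [17]. Lemma 11 adapts the reduction to unbreakable graphs of Lokshtanov, Ramanujan, Saurabh and Zehavi [15] to cuts of low rank and to search problems. Theorem 17 follows the idea, from Fomin et al. [9], that spanning prescribed vectors in a perturbed graphic matroid is hard.

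## 2 Preliminaries

### 2.1 Integer Linear Programming

An instance $\mathbf I$ asks to maximize $\eta x$ subject to $Ax=b$, $l\le x\le u$ and $x\in\mathbb Z^E$. The data are integers encoded in binary, and the bounds may be infinite. Rows and columns of a matrix are called *lines*.

### 2.2 Parameterized Complexity

A problem is *non-uniformly FPT* if there is a constant $d$ such that every parameter value has an algorithm running in time $O(n^d)$. Throughout, "polynomial" means that the degree is an absolute constant.

CMSO is monadic second-order logic with modular counting. We apply it to matrices over a fixed finite field whose lines carry finitely many colors. It can quantify over vectors and check linear equations. Hence it can express regularity and the matroid properties used below (cf. [7, 11]).

### 2.3 Regular Spaces

A *space* is a subspace $L\subseteq\mathbb F^E$, where $\mathbb F$ is $\mathbb Q$ or $GF(\ell)$ for a prime $\ell\ge5$. Put $n=|E|$. We identify $L$ with the *configuration* of unit vectors in $\mathbb F^E/L$, whose linear dependencies form $L$. We write $\langle S\rangle$ for the span of $S$. Contracting $S$ means passing to the quotient by $\langle S\rangle$.

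The function $\lambda(S)=\dim(\langle S\rangle\cap\langle E\setminus S\rangle)$ is symmetric and submodular. A space is *$(q,c)$-unbreakable* if $\lambda(S)\le c$ implies $\min(|S|,|E\setminus S|)\le q$. A 3-connected matroid is *internally 4-connected* (i4c) if it is $(3,2)$-unbreakable.

The *graph* of a matrix $A$ is the space $L_A=\{(x,Ax)\}$. A space is *regular* if it is the graph of a TU matrix for some partition of $E$. Equivalently, its vectors of minimal support are multiples of $\{0,\pm1\}$-vectors.

**Proposition 1** ([18, 19, 21]). *Regularity can be tested in polynomial time and is preserved by minors and orthogonal complements. Every matrix whose graph is regular is TU. A regular space has a binary matroid, which determines it up to negating coordinates. Gluing regular configurations along a common element or triangle gives a regular configuration, whose matroid is the corresponding binary gluing.*

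**Proposition 2** ([19]).

1. *An i4c regular matroid with more than 10 elements is graphic or cographic.*
2. *Let $J$ be a binary configuration, $Z\subseteq J$ and $\Delta=\langle Z\rangle\cap\langle J\setminus Z\rangle$. Suppose that $\dim\Delta\le1$, or that $J$ is 3-connected, $\dim\Delta=2$ and $|Z|\ge4$. Then $Z$ contains a basis $C$ of $\langle Z\rangle$ modulo $\Delta$ such that every nonzero vector of $\Delta$ is congruent modulo $\langle C\rangle$ to an element of $Z$.*

Part 2 is the fact that the summands of a sum are minors. It is usually stated with $|J\setminus Z|\ge4$; gluing a Fano plane onto $\Delta$ reduces to that case.

**Proposition 3** ([5, 6]). *Given a group-labelled graph, a vertex set $T$ and an integer $j$, one can find in polynomial time either $j$ disjoint $T$-paths of nonzero value, or at most $2j-2$ vertices meeting all such paths.*

## 3 Hidden Backdoors

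A space $R$ is *$(a,b)$-close* to $L$ if
$$\dim R/(R\cap L)\le a\qquad\text{and}\qquad\dim L/(R\cap L)\le b .$$
This relation is preserved when the same minor is taken in both spaces. The connectivity functions of $R$ and $L$ then differ by at most $a+b$.

Let $\tau^V(L)$ be the least codimension of a regular subspace of $L$. Let $\tau^C(L)=\tau^V(L^\perp)$ be the least codimension of $L$ in a regular space. For an ILP instance, put $\tau^V(\mathbf I)=\tau^V(\ker A)$.

Evaluation follows the known pattern [3, 20].

**Lemma 4.** *Given a regular subspace $R\subseteq\ker A$ of codimension $k$, the instance $\mathbf I$ can be solved in time $g(k)|\mathbf I|^{O(1)}$ for a computable $g$.*

*Proof.* Write $R=\ker T$, where $T$ is TU. Compute an integer solution $x_0$ of $Ax=b$; if there is none, $\mathbf I$ is infeasible. Compute a basis $u_1,\dots,u_k$ of the lattice $T(\ker A\cap\mathbb Z^E)$.

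An integer vector $x$ satisfies $Ax=b$ exactly when $Tx=Tx_0+\sum z_iu_i$ for some $z\in\mathbb Z^k$. For fixed $z$, this system and the bounds on $x$ define an integral polyhedron. So we may relax the integrality of $x$, solve a mixed program with $k$ integer variables [14], and then find an integral optimum for the resulting $z$. ∎

The affine TU-dimension of an integer matrix $A$ is the least $k$ such that $A=\tilde A+UW$, where $U$ is integral, $W$ has $k$ rows, and $\binom{\tilde A}{W}$ is TU.

**Lemma 5.** *The affine TU-dimension of $A$ equals $\tau^V(L_A)$, and $\tau^V(L_A)\ge\tau^V(\ker A)$.*

*Proof.* A decomposition gives the regular subspace $\{(x,Ax):Wx=0\}$. Conversely, a regular subspace of codimension $k$ can be written as $x_J=-W'x_{\bar J}$, $y=Tx_{\bar J}$, where $|J|=k$ and $\binom{T}{W'}$ is TU. Take $W=(I\ W')$, $U=A_J$ and $\tilde A=(0\ T)$. The inequality holds because $\ker A$ is a minor of $L_A$. ∎

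## 4 Networks

Fix $h\ge10$. Let $\mathcal C=\mathcal C_h$ be the class of regular spaces in which every i4c minor with more than $h$ elements is graphic. This class is minor-closed and CMSO-definable.

For a set $V$, let $\mathcal V(V)$ be the space of vectors in $\mathbb F^V$ with coordinate sum zero. The vectors $u-v$ are its *edges*. A *tripod* on three vertices consists of the edges joining them to a new vertex.

A *network* for a configuration consists of a copy of $\mathcal V(V)$ in an ambient space and a partition of the elements into *pieces* $Z$, such that:

- the spaces $\langle Z\rangle$ are independent modulo $\mathcal V(V)$;
- $\langle Z\rangle\cap\mathcal V(V)=\mathcal V(\partial Z)$ for a set $\partial Z$ of 0, 2 or 3 *attachments*;
- $Z$ together with the edges on $\partial Z$ is in $\mathcal C$, and if $|\partial Z|=3$, so is $Z$ together with a tripod on $\partial Z$.

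By Proposition 1, statements about the matroids of networks can be checked over $GF(2)$.

**Lemma 6.** *Let $(Z,W)$ be a partition of a binary configuration, with $\Delta=\langle Z\rangle\cap\langle W\rangle$ of dimension at most 2. Let $N$ be a 3-connected minor with at least four elements, at most three of them in $W$. Then $N$ is a minor of $Z\cup(\Delta\setminus0)$, or of $Z$ together with a tripod on the triangle $\Delta\setminus0$.*

*Proof.* Let $C$ be the contracted part of $W$. Consider the span of $W\cap N$ modulo $\Delta+\langle C\rangle$. Each nonzero functional on this quotient gives a nonempty cocycle of $N$ inside $W$, which must have three elements.

So either the quotient is zero, which gives the first outcome, or the three elements lie in one nonzero coset of $\Delta$ modulo $\langle C\rangle$. They are distinct because $N$ is simple, so they form a tripod. ∎

**Lemma 7.** *Suppose that a configuration has a network.*

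1. *For every set $S$ of elements, $\langle S\rangle\cap\mathcal V(V)$ is spanned by edges.*
2. *Adding edges and deleting or contracting elements preserve the network. Pieces do not grow, and vertices can only merge.*
3. *The configuration is in $\mathcal C$.*

*Proof.* (1) By independence, assume $S\subseteq Z$. The only nontrivial case is a one-dimensional intersection with $|\partial Z|=3$. After contracting $S$, the three edges on $\partial Z$ are multiples of one vector and sum to zero. By regularity, the nonzero ones agree up to sign. Hence one of them vanishes.

(2) An added edge is a new piece. Contracting a nonzero element of $\mathcal V(V)$ merges two vertices. Other operations affect only one piece. Now use (1) and the fact that $\mathcal C$ is minor-closed.

(3) Gluing the pieces to the complete graph on $V$ shows regularity. Let $N$ be an i4c minor with more than $h$ elements. If each piece contains at most three of them, Lemma 6 shows that $N$ is a minor of a complete graph with tripods, so $N$ is graphic. Otherwise some piece $Z$ contains all but at most three of them. Apply Lemma 6 to the complement of $Z$ and use the third network condition. ∎

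Networks can also be glued. Suppose that sets $J_i$ are independent modulo $\mathcal V(V_0)$, and that $\langle J_i\rangle\cap\mathcal V(V_0)\subseteq\mathcal V(V_i)$ for some $V_i\subseteq V_0$. If each $J_i$ has a network whose vertices include $V_i$, then identifying the common vertices gives a network for $\bigcup J_i$.

The next lemma recognizes edges of a network without knowing its vertices. The *nullity* of a set is its size minus its rank.

**Lemma 8.** *Consider a network whose pieces have at most $p\ge2$ elements. Let $f\ne0$ be spanned by each of $p+1$ disjoint sets $P_i$, and let $\delta$ be the nullity of $P_1\cup P_2\cup P_3$. Then $f\in\mathcal V(V)$, and $f$ has at most $2\delta-2$ nonzero coordinates.*

*Proof.* Every piece misses some $P_i$, so independence gives $f\in\mathcal V(V)$. Let $T$ be the support of $f$.

By Lemma 7(1), $\langle P_i\rangle\cap\mathcal V(V)$ consists of the vectors that sum to zero on every class of some partition of $V$. A class meeting $T$ meets it at least twice. Hence $W_i=\langle P_i\rangle\cap\mathcal V(T)$ has dimension at least $|T|/2$.

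The sum map $W_1\oplus W_2\oplus W_3\to\mathcal V(T)$ therefore has a kernel of dimension at least $|T|/2+1$. This dimension is at most $\delta$. ∎

**Lemma 9.** *Let $R$ be regular and $(p,2)$-unbreakable, with $n$ sufficiently large in terms of $p$ and $h$.*

1. *$R$ or $R^\perp$ is in $\mathcal C_{p+10}$.*
2. *Membership of $R$ in $\mathcal C$ can be tested in polynomial time.*
3. *If $R\in\mathcal C$, one can compute a network with pieces of size at most $p$, a simple 3-connected graph $G$ on $V$, and bases $C_Z\subseteq Z$ of the spaces $\langle Z\rangle$ modulo $\mathcal V(V)$. The sets $\partial Z$ are distinct cliques of $G$. Every edge of $G$ is congruent, up to sign and modulo some $\langle C_Z\rangle$, to an element of $Z$.*

We say that such an element *realizes* the edge.

*Proof.* Work over $GF(2)$. We maintain a simple configuration $J$ and a partition into pieces of size at most $p$, with three invariants:

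- the pieces are independent modulo $\langle J\rangle$;
- $\Delta_Z=\langle Z\rangle\cap\langle J\rangle$ has dimension at most 2, and $\Delta_Z\setminus0\subseteq J$;
- every vector of $J$ is realized, with respect to chosen bases $C_Z$.

Start with singleton pieces and the simplification of $R$.

If $J$ is not i4c, find a violating separation $(J_1,J_2)$ of least order, and put $\Delta=\langle J_1\rangle\cap\langle J_2\rangle$. Each $\Delta_Z$ lies in $\langle J_1\rangle$ or $\langle J_2\rangle$, since a triangle has two elements on the same side. Distributing the pieces accordingly gives a partition of $E$ with $\lambda\le2$. Say its first side has at most $p$ elements.

Merge that side into one piece and replace $J$ by the smaller configuration $J_2\cup(\Delta\setminus0)$. For its basis, take the old bases together with elements realizing the set $C\subseteq J_1$ from Proposition 2. The invariants persist.

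When $J$ is i4c, merge pieces with equal $\Delta_Z$. The result has at most $p$ elements: otherwise a partial union would have $\lambda\le2$ and between $p+1$ and $2p$ elements. Thus $n\le p(|J|+1)^2$. So $J$ is a large i4c minor of $R$, and is graphic or cographic.

(1) An i4c minor with more than $p+10$ elements has at most three in each piece. By Lemma 6, it is a minor of $J$ with at most one tripod on each triangle. Tripods preserve being graphic. If $J$ is cographic, internal 4-connectivity makes every triangle the star of a cubic vertex of the dual graph. Adding a tripod replaces that vertex by a triangle, so the result is cographic.

(2, 3) If $R\in\mathcal C$, then $J$ is the cycle matroid of a simple 3-connected graph $G$. The edges outside $\Delta_Z$ are realized by pieces other than $Z$. By Proposition 2, they have the edges on $\partial Z$ as a minor. If $|\partial Z|=3$, a fan from another vertex to $\partial Z$ also gives a tripod minor. Hence the third network condition holds. Proposition 1 transfers the network to $\mathbb F$.

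Conversely, if $J$ is graphic and this condition holds, then $R\in\mathcal C$ by Lemma 7. The condition can be checked by brute force on each piece. ∎

## 5 Computing Hidden Backdoors

Until Theorem 14, the field is $\mathbb F=GF(\ell)$.

### 5.1 Reduction to Unbreakable Matrices

Let $\bar A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. In $L_A$, the value $\lambda(S)$ is the rank of $\bar A[S,E\setminus S]$. We call $A$ unbreakable when $L_A$ is.

**Lemma 10.** *For all $m,c$ there are $q$ and a CMSO-definable, polynomial-time decidable class $\mathcal D$ of $(q,c)$-unbreakable matrices such that, for every matrix outside $\mathcal D$, one can find in polynomial time a partition with $\lambda\le c$ and more than $m$ lines on each side.*

*Proof.* Let $D(u,u')$ be the set of positions where rows $u$ and $u'$ of $\bar A$ differ. A tuple $(u_1,\dots,u_j)$ of $j\le m+1$ distinct lines is *listed* if there is a partner $(u'_1,\dots,u'_j)$ such that:

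- $|D(u_i,u_i')|\le m$ for $i<j$;
- for each $i>1$, both $u_i$ and $u_i'$ lie in $D(u_g,u_g')$ for some $g<i$.

There are $O(n^2)$ listed tuples. A tuple *follows* $z=(z_1,\dots,z_j)$ if each row $u_i$ agrees with $z_i$ outside the tuple. Three disjoint followers determine $z$ by majority.

Call a set *rich* if it contains one of the following witnesses:

- a set $D(u,u')$ with more than $m$ lines;
- a listed tuple of length $m+1$;
- $m+3$ disjoint listed tuples following a common $z$.

Let $\mathcal D$ consist of the matrices with no partition into two rich sets of connectivity at most $c$. This is a CMSO condition.

*Large sets of low connectivity are rich.* Let $\lambda(P)\le c$. Call lines of $P$ *twins* if they agree outside $P$. There are at most $\ell^c$ twin classes, and $D(u,u')\subseteq P$ for twins.

We construct large families of disjoint $j$-tuples in $P$ that are partners of each other and are coordinatewise twins. For $j=1$, take a large twin class. If two corresponding entries differ in more than $m$ positions, then $P$ is rich. Otherwise the sunflower lemma gives a large subfamily and vectors $z_i$ such that, for each $i$, the sets where $u_i$ differs from $z_i$ are pairwise disjoint subsets of $P$.

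If $m+3$ tuples follow $z$, then $P$ is rich. If not, then for a common $i$, many tuples have a position $w$ outside the tuple where $u_i$ differs from $z_i$. These positions are distinct. Pass to a large subfamily in which they are twins and lie in no tuple, and append them. At length $m+1$, the set $P$ is rich. Thus matrices in $\mathcal D$ are $(q,c)$-unbreakable for some $q$.

*Deciding $\mathcal D$.* For each side, guess a witness of one of the first two kinds, or the sequence $z$. Suppose that $P$ contains a follower of $z$. Moving another follower into $P$ does not increase $\lambda$, because its rows duplicate existing rows of the new cut matrix.

Discard followers that meet a guessed witness of the other side. By a bounded search tree, select a bounded subfamily such that every set of at most $2(m+3)(m+1)$ lines avoided by some follower is avoided by a selected one. The tuples of both witnesses can then be replaced, one at a time, by selected tuples.

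It remains to try all such pairs of witnesses and minimize $\lambda$ between them by submodular minimization. ∎

Fix $a,b$. A *labelling* $\sigma=(U,W)$ of $A$ gives each row a vector in $\mathbb F^a$ and each column a vector in $\mathbb F^b$. The spaces $(a,b)$-close to $L=L_A$ are exactly the spaces
$$R(\sigma,D)=\{(x,Ax+Uz):Wx=Dz\},\qquad D\in\mathbb F^{b\times a}.$$
Indeed, given $R$, let the columns of $U$ be a basis of $(R+L)\cap\{x=0\}$, let $\ker W=\{x:(x,Ax)\in R\}$, and pad with zeros. We call such a labelling *tight*.

For a set $K$ of lines, write $\sigma'\preceq_K\sigma$ if both of the following hold:

- on the rows in $K$, the columns of $U'$ are spanned by the columns of $U$ and the columns of $A$ outside $K$;
- the transposed condition holds for $W'$ and $W$.

Given a sentence $\varphi$, a labelling that satisfies it is a *solution*. A *$K$-cover* is a list of solutions that contains, for every solution $\sigma$, some $\sigma'\preceq_K\sigma$. One labelling for each restriction to $K$ suffices. An $\emptyset$-cover finds a solution whenever one exists.

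**Lemma 11.** *For every CMSO sentence $\varphi$ and all $\kappa,c$, there are $\kappa',q$ and a CMSO-definable, polynomial-time decidable class $\mathcal D$ of $(q,c)$-unbreakable matrices with the following property. Computing $K$-covers with $|K|\le\kappa$ reduces in polynomial time to computing $K'$-covers with $|K'|\le\kappa'$ on matrices in $\mathcal D$.*

*Proof.* We may assume $c\ge\kappa$. For a partition $(P,Q)$ with $\lambda\le2c$, take rank factorizations of the two off-diagonal blocks of $A$. This gives each line a *port vector*, and the ports of each side span the port spaces. Write $A=P\oplus Q$.

A *recombination* of a labelling of $Q$ applies one linear map to the pair (label, port) of every row, and another to that of every column. When the ports of $P$ span, recombination is exactly the relation $\preceq_Q$.

Call two labelled sides with spanning ports equivalent if they give the same value of $\varphi$ under every recombination and with every labelled other side. By the Feferman–Vaught theorem for CMSO [16], there are finitely many classes. Fix a representative $Q_j$ of each.

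A class is *extendable over $P$* if some recombination of $Q_j$ extends to a solution on $P\oplus Q_j$. For each set of classes that arises in this way, fix a smallest $P^*$ with spanning ports that gives this set. Let $\kappa'$ bound the sizes of all $Q_j$ and $P^*$. These finite tables are built into the algorithm. Take $\mathcal D$ from Lemma 10 with $m=2\kappa'$.

Start with $P=E\setminus K$, and use brute force if $|P|\le\kappa'$. If some $P\oplus Q_j$ is outside $\mathcal D$, we obtain a partition $(P'\cup Q',P''\cup Q'')$ of order at most $c$, with $|P'|,|P''|>\kappa'$. Submodularity gives
$$\lambda(P')+\lambda(Q'')\le\lambda(P)+c,\quad \lambda(P'')+\lambda(Q')\le\lambda(P)+c,\quad \lambda(Q')+\lambda(Q'')\ge\lambda(P).$$
Hence $P'$ or $P''$ has connectivity at most $2c$. Its connectivity in $A$ is the same, because the ports span. Replace $P$ by this set and repeat.

Eventually all $P\oplus Q_j$ lie in $\mathcal D$. Their $Q_j$-covers determine the extendable classes, each with a witnessing recombination and labelling of $P$. Replace $P$ by the corresponding $P^*$ and recursively compute a $K$-cover of this smaller matrix.

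Solutions transfer in both directions between $P\oplus Q$ and $P^*\oplus Q$, up to recombination on $Q$. The stored witnesses compute the transfer to $P\oplus Q$. Since $K\subseteq Q$, recombination implies $\preceq_K$. So the transferred list is a $K$-cover. ∎

### 5.2 The Unbreakable Case

Fix $\ell,h,s$. We use four scales $(q_i,c_i)$, $0\le i\le3$. Here $c_0=2$, the $q_i\ge2$ are nondecreasing, and $c_{i+1}$ is sufficiently large in terms of $\ell,s,q_i,c_i$. Write $p=q_0$, $q=q_3$ and $c=c_3$.

A quantity is *modest* if it is bounded in terms of $\ell,s,q_2,c_2$. We choose $c$ larger than all modest quantities that occur below. A quantity is *bounded* if it is bounded in terms of all the constants, including $\kappa$.

**Lemma 12.** *Suppose that every space $(s,s)$-close to $L$ is $(q_i,c_i)$-unbreakable for $0\le i\le3$. Given one such space $R^\circ\in\mathcal C$ and a set $K$ with $|K|\le\kappa$, one can compute in polynomial time a bounded list of spaces with the following property. For every $R\in\mathcal C$ that is $(s,s)$-close to $L$, the list contains some $R'\in\mathcal C$ with*
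$$R'\subseteq R+L,\qquad \dim L/(L\cap R')\le\dim L/(L\cap R),\qquad R\cap L\cap\mathbb F^K\subseteq R'. \tag{1}$$

*Proof.* If $n$ is bounded, list all spaces. Otherwise fix $R$, which is unknown to the algorithm.

**Coordinates.** The space $L'=(L\cap(R+R^\circ))+(R\cap R^\circ)$ lies between $L\cap R^\circ$ and $L+R^\circ$, so we can try all possibilities for it. It satisfies $L\cap R\subseteq L'\subseteq L+R$ and
$$\dim L/(L\cap L')+\dim L'/(L'\cap R)=\dim L/(L\cap R).$$
Hence (1) for $L'$ implies (1) for $L$. We therefore assume $R\cap R^\circ\subseteq L\subseteq R+R^\circ$. From now on, only the unbreakability of $R$ and $R^\circ$ is used.

View the elements as vectors in $\mathbb A=\mathbb F^E/(R\cap R^\circ)$. Let $\Gamma,\Theta,\Lambda$ be the images of $R^\circ,R,L$. Then $\Lambda\subseteq\Gamma\oplus\Theta$ and $\dim\Gamma,\dim\Theta\le2s$. Put $\Gamma_0=\Gamma\cap\Lambda$. The algorithm knows $\mathbb A/\Gamma_0$.

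Lemma 9 gives a network $H$ with graph $G$ on $V$ for $\mathbb A/\Gamma$, which the algorithm computes. It also gives a network $\hat H$ with graph $\hat G$ on $\hat V$ for $\mathbb A/\Theta$. Put $C=\bigcup C_Z$ over the pieces of $H$. Choosing a lift of $\mathcal V(V)$ gives
$$\mathbb A=\mathcal V(V)\oplus\langle C\rangle\oplus\Gamma .$$

The $\Gamma$-component of an element is its *gain*. Fix a realizing element for each edge of $G$ and $\hat G$. This labels the oriented edges of $G$ by gains. Changing the lift changes these gains by a potential. For a subgraph $P$ of either graph, let $[P]$ consist of its realizing elements and the sets $C_Z$ of their pieces.

For $f\in\mathbb A$, let $\operatorname{supp}f\subseteq V$ consist of the vertices where $f$ has a nonzero coordinate and the attachments of the pieces where it has a nonzero $C_Z$-coordinate. Each element has support of size at most three. The support of a subspace is the union of the supports of its vectors. Supports in $\hat V$ are defined in the same way.

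**Separators.** We need three facts about $G$. The first also holds for $\hat G$.

*(G1)* If $S\subseteq V$ and $|S|\le c_i$, then $G-S$ has a component $\operatorname{big}(S)$ such that the pieces with no attachment in it contain at most $q_i$ elements in total. In particular, at most $q_i$ vertices lie outside $S\cup\operatorname{big}(S)$, each of degree at most $q_i$.

To see this, group the pieces by the component they touch, leaving the other pieces as separate groups. Every union of groups has $\lambda\le c_i$. If all groups had at most $q_i$ elements, a partial union would contradict unbreakability. So one group contains all but at most $q_i$ elements.

*(G2)* Let $\operatorname{ball}(W)$ be the set of vertices reachable from $W$ by paths of length at most $q$ whose vertices, except possibly the last, have degree at most $q$. Balls of bounded sets are bounded. If $|S|\le c$ and $w\notin S\cup\operatorname{big}(S)$, then the component of $w$ and its neighbors lie in $\operatorname{ball}(w)$. So only $S\cap\operatorname{ball}(w)$ is needed to cut off $w$.

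*(G3)* For a modest set $X$, put
$$V^*(X)=\{v\notin X: v\in\operatorname{big}(X\cup S)\text{ whenever }v\notin S\text{ and }|S|\le2\}.$$
Orient the decomposition of $G-X$ into blocks and 3-connected torsos towards the big sides. The sink bag is $V^*(X)$. Every component of $G-X-V^*(X)$ has at most $q$ vertices and at most two neighbors in $V^*(X)$. By (G1), $|V|\le|X|+|V^*(X)|+q(|V^*(X)|+1)^2$, so $V^*(X)$ is large.

Let $B(X)$ be the block of $G-X$ containing $V^*(X)$. Both shrink as $X$ grows.

**Claim 1.** *For $u,v\in\hat V$, the vector $u-v$ has a preimage in $\mathbb A$ whose support is bounded in terms of $\ell,s,q_1,c_1$.*

Choose trees in $\hat G$ containing $u$ and $v$, each with $q_1+c_1+1$ vertices. Let $J$ be the set $[\,\cdot\,]$ of their union. If the trees meet, $J$ spans a preimage.

Otherwise (G1) and Menger's theorem give $c_1$ disjoint paths $P_i$ between them. The sets $[P_i]$ are disjoint, and each $[P_i]\cup J$ spans a preimage of $u-v$. There are at most $\ell^{2s}$ preimages, so $p+1$ of these sets span the same one.

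The union of the $[P_i]$ is independent in $\mathbb A$. In $H/J$, its nullity is therefore at most $2s+|J|$. By Lemma 8, the common preimage has support of size at most $2(2s+|J|)+3|J|$. ◇

Fix $u_0\in\hat V$. Define a section of $\mathbb A\to\mathbb A/\Theta$ by using these preimages for the vectors $v-u_0$ and keeping the basis elements of the pieces of $\hat H$. The differences between the elements and their images under this section span $\Theta$. So $\operatorname{supp}\Theta$ is bounded at scale 1. By symmetry, so is the support $\hat Y\subseteq\hat V$ of $\Gamma$.

Let $\Xi$ be the union of the pieces of $\hat H$ whose attachments lie in $\hat Y$. Let $\Psi\subseteq\mathbb A$ be the preimage of $\mathcal V(\hat Y)+\langle\Xi\rangle$, and put $Y=\operatorname{supp}\Psi$. Then $\Gamma+\Theta\subseteq\Psi$. By Claim 1, both $|\Psi|$ and $|Y|$ are bounded at scale 1.

By Lemma 7, $\mathbb A/\Psi$ inherits a network from $\hat H$. Independence of the pieces of $\hat H$ also gives the following fact.

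*(★)* Let $J,J'\subseteq E$ with $J\cap\Xi=\emptyset$. Modulo $\Theta+\langle J'\rangle$, every vector of $\Psi$ that lies in $\langle J\rangle+\mathcal V(\hat V)$ lies in $\mathcal V(\hat Y)$.

**Common vertices.** Call a vertex of $G$ *heavy* if its degree exceeds $q_2$.

**Claim 2.** *Let $t\ge3$ and $Y'\supseteq Y$ be modest, and let $\mathcal U\subseteq V$ be bounded. There are $t$ subgraphs of $B(Y')$, called anchors, contained in disjoint tails that avoid $Y'$, such that one of the following holds.*

- *Each anchor is a vertex of degree greater than $q$ and is its own tail. In this case put $F=\emptyset$.*
- *Each anchor is a path on $q_2+1$ vertices outside $\operatorname{ball}(\mathcal U)$, and its tail extends it by $q+1$ vertices. In this case let $F$ be the union of the anchors.*

*Name each anchor by one of its vertices. To every anchor or heavy vertex of $\mathcal U$, say $a$, one can assign $\hat a\in\hat V$ and $\theta_a\in\Psi$ so that*
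$$\hat a-\hat b=(a-b)+\theta_a-\theta_b\quad\text{in }\bar{\mathbb A}:=\mathbb A/(\Theta+\langle[F]\rangle). \tag{2}$$

If there are $t$ vertices of degree greater than $q$ outside $Y'$, use them. Otherwise delete the modestly many vertices of degree greater than $q$. The big component has bounded degree, so it contains a very long shortest path. Take a long subpath avoiding $Y'\cup\operatorname{ball}(\mathcal U)$. Place the anchors on it with $q+2$ spare vertices before, between and after them.

No anchor meets the ball of another. Each spare stretch meets $V^*(Y')$, so the anchors lie in $B(Y')$.

Let $\alpha$ be an anchor, and let $\beta$ be another anchor or a heavy vertex of $\mathcal U$. Let $S$ avoid both, with $|S|<c_2$, and put $S'=S\cup V(F)\cup\alpha\cup\beta$. At most $c_2$ vertices of $S'\setminus\alpha$ lie in $\operatorname{ball}(\alpha)$. By (G2) and (G1) at scale 2, $\alpha$ meets $\operatorname{big}(S'\setminus\alpha)$. So $\alpha$ has a neighbor in $\operatorname{big}(S')$. The same holds for $\beta$.

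Menger's theorem now gives $c_2$ paths from $\alpha$ to $\beta$ with nonempty disjoint interiors outside $F$. Discard those whose interiors meet $Y$. Each remaining path shares pieces with at most two others, so $p+1$ of them use disjoint sets of pieces.

In $\mathbb A/(\Psi+\langle[F]\rangle)$, each of these paths spans $a-b$. They contain at most one vertex of $Y$, so the quotient by $\Psi$ creates no dependency beyond the cycles in $G$. Three of them therefore have nullity two. By Lemma 8, $a-b$ is a multiple of an edge of the network inherited from $\hat H$. The multiple is $\pm1$, because that network remains regular when the edge is added.

The anchors, together with any one further heavy vertex, are affinely independent in this quotient. The edges from one anchor to the others are independent and pairwise adjacent, so they form a star. This identifies vertices $\hat a$ with $\hat a-\hat b=a-b$ in the quotient, after negating the copy of $\mathcal V(\hat V)$ if necessary. The identification is consistent because $t\ge3$. Lifting to $\bar{\mathbb A}$ gives (2). ◇

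Whenever we use Claim 2, choose an anchor $z$ with the most frequent offset, and shift the offsets so that $\theta_z=0$. For $u\in\hat Y$, let $f_u$ be the preimage of $u-\hat z$ from Claim 1. Let $M_0$ consist of $Y$, the vertex $z$, the supports of all $f_u$, and the attachments of all pieces of $H$ that meet $\Xi$. The bound on $|M_0|$ does not depend on $t$ or $\mathcal U$.

**Claim 3.** *There is a modest set $X_1$ such that every cycle of $B(X_1)$ has gain zero.*

Apply Claim 2 with $Y'=Y$ and $\mathcal U=\emptyset$. For a large modest $t$, two anchors $a,b$ have offset zero and tails avoiding $M_0$. Put $X_1=M_0\cup V(F)$.

Let $P$ be a path from $b$ to $a$ that avoids $M_0$ and the other anchors, and meets each of its two anchors in a subpath. Let $\gamma$ be its gain. In $\hat H/[F]$, the set $[P]$ spans $\hat a-\hat b+\gamma$. By (★), $\gamma\in\mathcal V(\hat Y)$ there.

Consider the vertex partition given by $\langle[P]\rangle$ through Lemma 7(1). The class of $\hat a$ contains no $u\in\hat Y$. Indeed, summing the coordinates over $V(P)$ and its two anchors defines a functional on $\mathbb A$. This functional vanishes on $[P]$, $[F]$ and $\Theta$, but not on the preimage $f_u+z-a$ of $u-\hat a$.

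Since $\hat a-\hat b+\gamma$ sums to zero on the class of $\hat a$, that class contains $\hat b$. Hence $\gamma\in\langle[P]\cup[F]\rangle+\Theta$. The set $[P]\cup[F]$ is independent modulo $\Psi$, so $\gamma\in\Gamma\cap\Theta=0$.

The two tails reach $B(X_1)$ disjointly. A cycle of nonzero gain in this block would therefore give two such paths with different gains. ◇

**Claim 4.** *The algorithm can find a modest set $X_0\supseteq\operatorname{supp}\Lambda$ such that every cycle of $B(X_0)$ has gain in $\Gamma_0$.*

Take any sufficiently large bounded set $W\subseteq V$. By (G2) and the count in (G3), the set $T=\operatorname{ball}(W)\cap V^*(X_1)$ has more than $q+c$ vertices. Guess $T$, and guess a potential on $T$, modulo $\Gamma_0$, after whose application all $T$-paths in $G-X_1$ have gain zero.

Proposition 3 gives a modest set $X_0$ meeting every $T$-path of nonzero gain modulo $\Gamma_0$. By (G1), no single vertex separates $T$ from a cycle of $B(X_0)$ in $G-X_0$. So two disjoint paths join $T$ to the cycle, and its gain is zero modulo $\Gamma_0$.

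Add the known set $\operatorname{supp}\Lambda\subseteq Y$. The conclusion can be checked for each guess. ◇

Choose the lift of $\mathcal V(V)$ so that all edges of $B(X_0)$ have gain in $\Gamma_0$. The algorithm does this modulo $\Gamma_0$. By a further change within $\Gamma_0$, we may assume that all edges of $B(X_0\cup X_1)$ have gain zero.

**The list.** Let $X\supseteq X_0$ be modest, and write $V^*=V^*(X)$. Partition the pieces of $H$ into *cells* as follows.

- For each component of $G-X-V^*$, the pieces touching it form a cell. The component is its *interior*, and its neighbors in $V^*$ form its *boundary*.
- Every other piece $Z$ is a cell with empty interior and boundary $\partial Z\cap V^*$.

The *vertices* of a cell are its interior and boundary. A cell has at most $q$ elements and at most three boundary vertices. Call it *special* if its boundary is empty or it has a non-heavy attachment in $X$. The special cells have at most $2q_2|X|$ boundary vertices in total.

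Choose a smallest $S_X\subseteq V^*$ such that $O=\operatorname{big}(X\cup S_X)$ contains none of these boundary vertices. By (G2), it can be found inside their ball. Let $\Sigma$ be the union of the cells with no vertex in $O$, and call $V\setminus(X\cup O)$ its vertex set. The set $\Sigma$ is bounded and contains all special cells. The other cells are *ordinary*. Their vertices lie in $O\cup S_X$.

Call $T$ *linked* if $T$ meets $\operatorname{big}(X\cup S)$ whenever $|S|<|T|$. Cell boundaries are linked by (G3).

The set $S_X$ is linked too. Suppose that a smaller set $S$ cuts it off. Replace each vertex of $S\setminus(V^*\cup X)$ by a neighbor in $V^*$ of its component, if there is one. Every path in $G-X$ between vertices of $V^*$ that met $S$ meets the new set. This set cuts off the special boundaries, contradicting the choice of $S_X$.

Two ordinary cells have the same *type* if bijections of their elements, $C$-elements, interiors and boundaries identify their coordinates in $\mathbb A/\Gamma_0$, fixing $X$ and the gains. Each cell meeting $K$ receives a type of its own. There are boundedly many types. Choose a *sample* of each type, and fix an identification of every ordinary cell with its sample.

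Let $W(X)$ be the ball of $V\setminus O$ together with all vertices of the samples. Let $\mathcal X$ be the family of sets obtained from $X_0$ in at most $m$ steps, where a step adds a vertex of $W(X)$ to the current set $X$. Here $m$ is a modest bound on $|M_0|+|X_1|$. The family $\mathcal X$ is bounded.

For $X\in\mathcal X$, put
$$\mathbb A_0=\mathcal V(V\setminus O)\oplus\langle C\cap\Sigma\rangle\oplus\Gamma ,$$
and define two spaces:

- $L^+$ is the preimage of $\mathbb A_0$ in $\mathbb F^E$.
- $L^-$ consists of the $x\in R^\circ$ that vanish on $\Sigma$ and, for every element $e$ of a sample, sum to zero over the elements identified with $e$.

Both are computable, and $\dim L^+/L^-$ is bounded. The algorithm lists all spaces between $L^-$ and $L^+$, for every $X\in\mathcal X$.

**The substitute.** Apply Claim 2 again, with $Y'=Y\cup X_0\cup X_1$, with $\mathcal U=\bigcup_{X\in\mathcal X}W(X)$, and with a sufficiently large modest $t$. From now on $F$, $z$ and $M_0$ refer to this application. Put $M=M_0\cup X_1$. Adding vertices of $M$ one at a time yields $X\in\mathcal X$ with
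$$W(X)\cap M\subseteq X. \tag{3}$$

Let $\pi:\mathbb F^E\to\mathbb A$ be the quotient map. Define $\pi'$ by giving every element of an ordinary cell the gain of the corresponding sample element. Then $\pi'-\pi$ takes values in $\Gamma_0$ and vanishes on $\mathbb F^K$. Put
$$R'=\{x:\pi'(x)\in\Theta\cap\mathbb A_0\}.$$

The map $\pi'$ vanishes on $L^-$, and $R'\subseteq L^+$. So $R'$ is listed. Since $\Gamma_0\subseteq\Lambda\subseteq\mathbb A_0$, we have $R'\subseteq R+L$, and $\pi'$ embeds $L/(L\cap R')$ into $\Lambda/(\Lambda\cap\Theta)\cong L/(L\cap R)$. For $x\in R\cap L\cap\mathbb F^K$, we have $\pi'(x)=\pi(x)\in\Theta\cap\mathbb A_0$. This proves (1). It remains to show that $R'\in\mathcal C$.

Let $\mathbb D\subseteq\bar{\mathbb A}$ be the image of the vectors supported in $M\cup X$. In $\hat H/[F]$, let $\hat X$ consist of $\hat Y$, $\hat z$, and the vertices $\hat r$ for heavy $r\in X$. By (2) and the definition of $M_0$, we have $\mathcal V(\hat X)\subseteq\mathbb D$.

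**Claim 5.** *Let $J$ be a sample with boundary $T$, or let $J=\Sigma$ and $T=S_X$. Regard each $v\in T$ as a new vertex at position $\hat z+(v-z)$. Then the image of $J$ in $\bar{\mathbb A}$ has a network whose vertices include $\hat X\cup T$. If $J$ is a sample, every vector of $\langle J\rangle$ with zero interior and $C$-coordinates maps into $\mathcal V(\hat X\cup T)$.*

Call an anchor *usable* if it has offset zero and its tail avoids $M\cup X$. By the choice of $t$, more than $|T|$ anchors are usable. Delete $M\cup X$ and the unusable anchors contained in $F$.

We claim that $T$ can be joined by disjoint paths to distinct usable anchors, each path ending at the first usable anchor it meets. Otherwise Menger's theorem gives a separator consisting of fewer than $|T|$ vertices and anchors. Let $S$ be its union with the deleted set. Some usable tail avoids $S$, and hence lies in $\operatorname{big}(S)$. So $T$ misses $\operatorname{big}(S)$.

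By (3), and because $F$ avoids $\mathcal U$, fewer than $|T|$ vertices of $S\setminus X$ lie in $\operatorname{ball}(T)$. By (G2), this contradicts the fact that $T$ is linked.

Let $P$ be the union of these paths. By (G2) and (3), $T\subseteq V^*(X\cup X_1)$. Thus the paths and anchors lie in $B(X_0\cup X_1)$ and have gain zero. After contracting $[P]$, equation (2) turns $v-z$ into $\hat a-\hat z$, where $a$ is the anchor joined to $v$.

This contraction is injective on $\mathbb D+\langle J\rangle+\langle v-z:v\in T\rangle$. Indeed, a combination that uses a path edge has a nonzero coordinate at the last vertex it uses on that path, or a nonzero coordinate sum on the anchor. That vertex or anchor avoids $M$, $X$ and the vertices of $J$. Likewise, every piece used by $P$ has an attachment outside these sets, which rules out new dependencies on its $C$-coordinates.

Restricting $\hat H/([F]\cup[P])$ to $J$ now gives the required network.

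Finally, let $J$ be a sample. Its attachments in $X$ are heavy. By (2), a vector of $\langle J\rangle$ with zero interior and $C$-coordinates is congruent modulo $\mathcal V(\hat X\cup T)$ to a vector of $\Psi$. By (3), $J\cap\Xi=\emptyset$. So (★) and injectivity put that vector in $\mathcal V(\hat Y)$. ◇

Extend $\bar{\mathbb A}$ by a fresh coordinate $v'$ for every $v\in O$, and by a fresh coordinate for every element of $C\setminus\Sigma$. Define a linear map $\psi$ from $\mathbb A$ to this space. It replaces each $v\in O$ by $z+v'$, replaces the elements of $C\setminus\Sigma$ by their fresh coordinates, and is the quotient map on $\mathbb A_0$. Since $F$ avoids $\mathcal U\cup Y$,
$$\ker\psi=\mathbb A_0\cap(\Theta+\langle[F]\rangle)=\mathbb A_0\cap\Theta .$$
Thus $\psi\pi'$ is a configuration for $R'$.

Let $V_0$ consist of $\hat X$, $S_X$, and new vertices $\hat z+v'$ for $v\in O\cap V^*$. The vertex and $C$-coordinates of a sample are independent modulo $\mathbb D$, by (3). The same holds for the image of every ordinary cell. So there is a linear isomorphism, fixing $\mathbb D$, that carries the sample and its boundary to the image of the cell and its boundary. Claim 5 therefore applies to every ordinary cell.

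Each ordinary cell has its own fresh interior and $C$-coordinates. By the last assertion of Claim 5, the ordinary cells and $\Sigma$ are independent modulo $\mathcal V(V_0)$. Each meets $\mathcal V(V_0)$ only within its own space $\mathcal V(\hat X\cup T)$. Their networks glue to a network for $R'$, and Lemma 7 gives $R'\in\mathcal C$. ∎

### 5.3 The Algorithm

**Theorem 13.** *There is a constant $d$ with the following property. For every prime $\ell\ge5$ and all $a,b$, some $O(n^d)$-time algorithm, given $L\subseteq GF(\ell)^n$, finds a regular space $(a,b)$-close to $L$ or reports that none exists.*

*Proof.* Write $L=L_A$ and put $s=a+b+1$. Instances of bounded size are handled by brute force. Let $\varphi_h$ say that $R(\sigma,D)\in\mathcal C_h$ for some $D$. We first compute $K$-covers for $\varphi_h$, for any fixed $h$ and any fixed bound on $|K|$.

Suppose that a space $R^\circ\in\mathcal C_h$ that is $(a+1,b+1)$-close to $L$ is given. Encode it by colors, and add the validity of this encoding to the sentence. Apply Lemma 11 four times, with orders $c_i+2s$ for $i=0,1,2,3$. After each application, add membership in the resulting class $\mathcal D$ to the sentence. Each $c_{i+1}$ is chosen after $q_i$ is known.

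On the final instances, all added conditions can be tested by Lemmas 9 and 10. If one fails, return the empty cover. Otherwise apply Lemma 12. Keep the listed spaces that are $(a,b)$-close to $L$ and lie in $\mathcal C_h$, and return their tight labellings.

This is a $K$-cover. Let $\sigma=(U,W)$ describe $R$, and let $(U',W')$ be a tight labelling of the space $R'$ from (1). The first two conditions in (1) show that $R'$ is $(a,b)$-close to $L$. The first also puts the columns of $U'$ in the span of those of $U$.

For $W'$, let $x$ be supported on $K$, with $Wx=0$ and with $Ax$ vanishing outside $K$. The third condition gives $W'x=0$. This is the required span condition on $W'$.

To obtain $R^\circ$, add the lines of $A$ one at a time. If a submatrix has no solution, neither does $A$. Otherwise extend its solution $R$ to $R\times\{0\}$ when adding a column, and to $R\times\mathbb F$ when adding a row. This supplies $R^\circ$ for the next submatrix.

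Finally, apply Lemma 11 to the sentence "some $R(\sigma,D)$ is regular", with $K=\emptyset$ and order $a+b+2$. On the resulting instances, Lemma 9 gives a fixed $h$ such that every solution or its orthogonal complement lies in $\mathcal C_h$. Taking complements replaces $(A,U,W)$ by $(-A^T,W^T,U^T)$ and preserves $\preceq_K$. The union of the two corresponding covers is therefore the required cover.

We used five nested polynomial-time reductions, so the degree is an absolute constant. ∎

**Theorem 14.** *For rational spaces, deciding whether $\tau^V(L)\le k$ or $\tau^C(L)\le k$, and finding a witness, is non-uniformly FPT. The same holds for the affine TU-dimension of an integer matrix.*

*Proof.* By duality and Lemma 5, it suffices to treat $\tau^V$. Adding coordinates one at a time, we may assume that a regular subspace $R^\circ=L_T\subseteq L$ of codimension at most $k+1$ is known.

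Put $\mu(x,y)=y-Tx$. Choose a set $I$ of $\dim\mu(L)\le k+1$ rows on which $\mu(L)$ projects bijectively. Then $L$ projects bijectively onto the columns of $T$ together with $I$.

Let $R\subseteq L$ be regular of codimension at most $k$. It projects bijectively onto all but at most $k$ of these coordinates. So it has a basis of $\{0,\pm1\}$-vectors $v$, each with at most $k+1$ nonzero column coordinates. Hence
$$\|\mu(v)\|_\infty\le k+2. \tag{4}$$

The space $\mu(L)$ contains at most $(2k+5)^{k+1}$ integer vectors satisfying this bound, and they can be enumerated by their values on $I$. Guess a basis $U$ of $\mu(R)$ among them. Replace $L$ by $\mu^{-1}(\operatorname{span}U)=R+R^\circ$, reduce the budget by the lost dimension, and choose $I$ anew.

Membership in $L$ is now the identity
$$\det(U_I)\,\mu(v)=U\operatorname{adj}(U_I)\,\mu(v)_I. \tag{5}$$
For vectors satisfying (4), both sides are bounded in terms of $k$. Choose a prime $\ell=\ell(k)\ge5$ greater than twice this bound and greater than $|\det U_I|$. Reduce $T$ and $U$ modulo $\ell$.

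A rational solution reduces to a solution modulo $\ell$. Conversely, a solution modulo $\ell$ has a basis as above. Its $\{0,\pm1\}$-lift spans a regular rational space of the same dimension and satisfies (4). It satisfies (5) modulo $\ell$, and hence over $\mathbb Z$. Apply Theorem 13 with $a=0$. ∎

**Corollary 15.** *There is a non-uniform FPT algorithm that, given an integer matrix $A$ and $k$, either finds a TU matrix $T$ with $\operatorname{rank}(A-T)\le4k$, or correctly reports that no TU matrix $T^*$ has $\operatorname{rank}(A-T^*)\le k$.*

*Proof.* Take a prime $\ell>\max\{4,(3k+1)!\,2^{3k+1}\}$. If $T^*$ exists, Theorem 13 finds a regular space $R$ that is $(k,k)$-close to $L_A$ modulo $\ell$.

Set at most $k$ row coordinates to zero so that the remaining subspace of $R$ projects injectively to the column coordinates. On this regular subspace we have $y=Tx$ for a TU matrix $T$, padded with zero columns. Thus $Ax=Tx$ on a subspace of codimension at most $2k$.

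It follows that $T-T^*$ has rank at most $3k$ modulo $\ell$. Its minors of order $3k+1$ have absolute value below $\ell$, so they vanish over $\mathbb Z$. Hence $\operatorname{rank}(A-T)\le4k$. ∎

## 6 ILP with Hidden Backdoors

### 6.1 The Algorithm

**Theorem 16.** *There are a single algorithm and a function $f$ such that every ILP instance $\mathbf I$ is solved in time $f(\tau^V(\mathbf I))\cdot|\mathbf I|^{O(1)}$. Neither the parameter nor a backdoor is part of the input.*

*Proof.* We use Levin's universal search. Simulate all programs on $A$, giving the $i$-th a $2^{-i}$ share of the time. When one outputs a space, use its share to test whether the space is regular and contained in $\ker A$. If so, continue with Lemma 4. Stop at the first answer.

Every answer is correct. For $k=\tau^V(\mathbf I)$, the program from Theorem 14 has an index depending only on $k$, which gives the time bound. ∎

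### 6.2 Lower Bounds

Subset Sum gives instances with one constraint, as in [8]. Their kernels have codimension at most one in the regular space $\mathbb Q^E$. So ILP is NP-hard for hidden constraint or mixed backdoors of size one.

We finish by showing that the forms in Theorem 14 cannot be required to be coordinates, under the usual complexity assumptions.

**Theorem 17.** *It is W[1]-hard, parameterized by $k$, to decide whether at most $k$ columns can be deleted from an integer matrix so that its kernel becomes regular.*

*Proof.* By duality, it suffices to prove hardness of contracting at most $k$ elements of a rational configuration to make it regular. We reduce from Multicolored Clique with classes $V_1,\dots,V_r$, where $r\ge3$. Put $k=\binom r2$.

Take independent vectors for the vertices, and independent vectors $g_{ij}$ for $i<j$. An edge $uv$ with $u\in V_i$ and $v\in V_j$ gives the element $u-v+g_{ij}$.

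For each $i<j<l$, put $t_{ijl}=g_{ij}+g_{jl}-g_{il}$. For each $m\in\{1,2\}$, add a *chain* of $k+1$ elements
$$w_1,\ \dots,\ w_k,\quad m\,t_{ijl}-\textstyle\sum_a w_a ,$$
where the $w_a$ are fresh independent vectors.

Contract at most $k$ elements. Every chain keeps an element. If the contracted edges do not span some $t_{ijl}$, the remains of its two chains form a circuit with coefficients $2$ and $-1$. The result is then not regular.

Suppose instead that they span every $t_{ijl}$. Modulo these vectors, $g_{ij}=h_i-h_j$ for suitable $h_i$. The edge elements then form a contraction of a graphic configuration, and the chains are separate circuits. The result is regular.

To span every $t_{ijl}$ with at most $k$ edges, one must choose exactly one edge for each pair of classes. The vector $t_{ijl}$ is then spanned exactly when the three corresponding edges form a triangle. This holds for all triples exactly when the chosen edges form a clique. ∎

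## 7 Concluding Notes

Few global linear forms over a totally unimodular system suffice for tractability of ILP, even when nobody supplies the forms. Our result is a classification, and its constants and polynomial degree are far from practical.

The tables in Lemma 11 are the source of non-uniformity. Constructing them effectively, or avoiding them, would give a computable dependence on the parameter. Two further questions remain. Can mixed hidden backdoors be found exactly over $\mathbb Q$? And can hidden backdoors be found when the remaining components may be either regular or small, which would combine our parameter with that of [8]?

## References

1. M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. SODA 2025.
2. M. Aprile, S. Fiorini. Regular matroids have polynomial extension complexity. *Math. Oper. Res.*, 2022.
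3. J. Bader, R. Hildebrand, R. Weismantel, R. Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Math. Program.*, 2018.
4. M. Briański, M. Koutecký, D. Král', K. Pekárková, F. Schröder. Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. arXiv:2202.05299.
5. M. Chudnovsky, W. H. Cunningham, J. Geelen. An algorithm for packing non-zero A-paths in group-labelled graphs. *Combinatorica*, 2008.
6. M. Chudnovsky, J. Geelen, B. Gerards, L. Goddyn, M. Lohman, P. Seymour. Packing non-zero A-paths in group-labelled graphs. *Combinatorica*, 2006.
7. B. Courcelle, S. Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. *J. Combin. Theory B*, 2007.
8. P. Dvořák, E. Eiben, R. Ganian, D. Knop, S. Ordyniak. The complexity landscape of decompositional parameters for ILP: programs with few global variables and constraints. arXiv:1706.06084.
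9. F. V. Fomin, P. A. Golovach, D. Lokshtanov, S. Saurabh, M. Zehavi. Covering vectors by spaces in perturbed graphic matroids and their duals. ICALP 2019.
10. J. Geelen, B. Gerards, G. Whittle. The highly connected matroids in minor-closed classes. *Ann. Comb.*, 2015.
11. P. Hliněný. Branch-width, parse trees, and monadic second-order logic for matroids. *J. Combin. Theory B*, 2006.
12. K. Jansen, F. Ohnesorge, C. Wambsganz. A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711.
13. M. Koutecký, A. Lassota, K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746.
14. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.
15. D. Lokshtanov, M. S. Ramanujan, S. Saurabh, M. Zehavi. Reducing CMSO model checking to highly connected graphs. ICALP 2018.
16. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic*, 2004.
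17. B. Reed, K. Smith, A. Vetta. Finding odd cycle transversals. *Oper. Res. Lett.*, 2004.
18. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
19. P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory B*, 1980.
20. Y. Shi. Integer programming parametrized by imbalanced circuit packing. arXiv:2611.11046.
21. K. Truemper. *Matroid Decomposition*. Academic Press, 1992.
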